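# The Circuit Size Hierarchy is Strict with Two Extra Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A larger gate budget lets Boolean circuits compute more functions, but how much larger must it be? In 1986, Paterson and Wegener studied the gaps in the size hierarchy, which are the runs of consecutive integers that are not the circuit size of any $n$-input function. They proved that every gap is shorter than $n$. We show that gaps have constant length over every complete basis. With binary gates, two extra gates yield a new function until all functions are computable. With gates of fan-in three, there are no gaps.

The proof splits the override of a function on a block of inputs into steps of constant cost. A quantitative form of the argument shows that the circuit size of a random function, which is about $2^n/n$, typically lies within $O(\sqrt n)$ of one of two values. These values differ by $O(n)$. The standard bound on the fluctuations is $O(n2^{n/2})$. All three of our bounds are attained by bases that add weighted gates to the binary ones. Whether the binary basis itself skips an isolated value remains open.

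## 1 Introduction

Hierarchy theorems state that additional resources increase computational power. For circuits, the resource is a number of gates, so one can ask about each individual budget. Suppose that some $n$-input function cannot be computed with $s$ gates. How many gates must be added before a new function becomes computable?

Paterson and Wegener [17] posed this as the problem of determining the gaps in the size hierarchy. For the usual bases, they excluded gaps over a broad range of budgets and showed that every gap is shorter than $n$. A bound of order $n$ comes from editing a truth table one entry at a time, since recognizing one input takes about $n$ binary gates. To our knowledge, no better bound was known for all budgets.

A related construction is the block override that Back de Luca and Fountoulakis [2] use to prove hardness of certification. They show that a slightly enlarged circuit class contains, around each original function, variants that differ from it only on a chosen trigger block. For threshold circuits, an override costs one gate. With bounded fan-in, its cost grows linearly with the length of the trigger.

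We observe that this cost need not be paid at once. Flipping a function on a trigger block is a composition of reversible steps, each costing at most two binary gates. If two extra gates gave no additional power, the circuit could be restored to its original budget after every step, and the whole override would be free.

**Contributions.**

1. We determine the order of the gaps in circuit size. Over every complete basis, their length is bounded independently of $n$ and $s$ (Theorem 4.1).
   - (a) Over the full binary basis, at least one of any two consecutive sizes up to the maximum is attained.
   - (b) Over the full basis of any fan-in $k\ge3$, every size up to the maximum is attained.
2. We prove an expansion inequality for the same steps (Theorem 4.2).
   - (a) Two extra binary gates multiply the number of computable functions by $1+\Omega(1/n)$, as long as at most a quarter of all functions are computable.
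   - (b) Given the parity of its number of ones, a random function has circuit size within $O(\sqrt n)$ of the median, with exponential tails. The two medians differ by $O(n)$ (Theorem 4.3).
3. We construct weighted bases containing all binary gates that attain the bounds on the gap length, the fluctuations, and the distance between the medians (Theorem 4.4).

## 2 Related work

Shannon [18] and Lupanov [13] showed that the maximum and the typical size of an $n$-input function over the binary basis are both $(1+o(1))2^n/n$. Finer hierarchies for Boolean functions were studied by McColl [14] and by Paterson and Wegener [17], whose paper is the closest to ours. An account appears in Wegener's book [21]. We replace their bound of order $n$ on the gaps in circuit size by a constant. They also treat formula size, which our hierarchy theorem does not cover. For threshold circuits, a one-gate hierarchy follows directly from the override in [2], although that paper does not discuss hierarchies.

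Comparing circuit constructions with counting bounds locates the size of a random function in an interval of length $2^n/\mathrm{poly}(n)$. A narrower interval comes from the bounded differences inequality, which Golovnev et al. [9] apply to circuit size in their study of circuit minimization. Each of the $2^n$ entries affects the size by $O(n)$, so the fluctuations are $O(n2^{n/2})$. This is the best earlier bound we know, and ours is exponentially smaller.

Our proofs use several existing ideas. The elementary steps are Toffoli gates [19], and the fact that small reversible gates generate alternating groups goes back to Coppersmith and Grossman [7]. Computing a product with a borrowed wire follows Ben-Or and Cleve [4] and Barenco et al. [3]. Using tested inputs as workspace is the technique of conditionally clean ancillas [12, 16]. Our random overrides adapt the isolation argument of Valiant and Vazirani [20] and its use for small-bias spaces by Naor and Naor [15]. The passage from expansion to concentration follows [1, 10]. A related expansion result is the $\Omega(n^{-3})$ spectral gap for random reversible circuits of Chen et al. [6]. The one substantial result that we use without proof is Kassabov's bound on the Kazhdan constant of $\mathrm{SL}_n(\mathbb Z)$ [11], which builds on the approach of Burger [5]. The hierarchy theorem does not need it.

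## 3 Preliminaries and notation

Let $\mathcal F_n$ be the set of functions $\{0,1\}^n\to\{0,1\}$. The parity $\operatorname{par}(f)$ is $|f^{-1}(1)|\bmod 2$, and we call $f$ even or odd accordingly. For $\Psi:\mathcal F_n\to\mathbb R$, we write $\|\Psi\|^2=\mathbb E_f[\Psi(f)^2]$ with $f$ uniform.

**Circuits and size.** A basis $\mathcal B$ is a set of Boolean gates, each with a positive integer cost. Costs are one unless stated otherwise. Circuits have unrestricted depth and fan-out, variables and constants are free, and any node may be the output. The size $C_{\mathcal B}(f)$ is the least total cost of a circuit for $f$. The basis is complete if every function has a circuit. We write $\mathsf B_k$ for the basis of all gates of fan-in at most $k$, and set
$$
\mathrm{SIZE}_{\mathcal B}(s)=\{f\in\mathcal F_n:C_{\mathcal B}(f)\le s\},\qquad
L_{\mathcal B}(n)=\max_{f\in\mathcal F_n}C_{\mathcal B}(f).
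$$
A *gap* is a nonempty interval of integers in $[0,L_{\mathcal B}(n)]$ containing no value of $C_{\mathcal B}$ on $\mathcal F_n$. Its length is its number of elements. Our bounds depend on the basis through
$$
\kappa=\kappa_{\mathcal B}:=C_{\mathcal B}(x_1\oplus x_2x_3).
$$

**Toggles.** Add an output variable $x_0$ to the input variables $x_1,\dots,x_n$. Let $t$ be any of these $n+1$ variables, and let $g$ be a function of the input variables other than $t$. The *toggle* $\tau(t,g)$ is the involution of $\{0,1\}^{n+1}$ that replaces $t$ by $t\oplus g$.

A toggle maps the graph $\{(f(x),x)\}$ of a function to the graph of another function. Thus toggles and their products permute $\mathcal F_n$. Explicitly,
$$
\tau(x_0,g)f=f\oplus g,\qquad
\bigl(\tau(x_i,g)f\bigr)(x)=f(x_1,\dots,x_i\oplus g(x),\dots,x_n).
$$
A toggle is *elementary* if $g$ is a monomial of degree at most two, including the constant $1$. It can then be implemented by attaching a circuit of cost at most $\kappa$ to one input or to the output. Since it is an involution,
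$$
|C_{\mathcal B}(\gamma f)-C_{\mathcal B}(f)|\le\kappa
\qquad\text{for every elementary toggle }\gamma. \tag{1}
$$

**Trigger blocks and lists.** As in [2], a trigger block is the set of inputs with prescribed values on some coordinates. Distinct input variables $y_1,\dots,y_m$ partition the cube into the blocks
$$
T_j=\{y_1=\dots=y_{j-1}=0,\ y_j=1\}\quad(1\le j\le m),\qquad
T_{m+1}=\{y_1=\dots=y_m=0\}.
$$
A *list* of length $m$ is a function that takes a constant value $\sigma_j$, called a label, on each $T_j$. We call $\sigma_{m+1}$ the default label. If $g$ is a list, the toggle $\tau(t,g)$ is *admissible* when $t\notin\{y_1,\dots,y_m\}$ and some input variable lies outside $\{t,y_1,\dots,y_m\}$. Such a variable is *spare*.

## 4 Size hierarchies from constant overparametrization

### 4.1 Proof idea: block overrides in small steps

Suppose that $a\ne t$ is an input variable and that $g,h$ depend on neither $a$ nor $t$. Then
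$$
\Bigl(\tau(a,g)\,\tau\bigl(t,(1\oplus a)h\bigr)\Bigr)^2=\tau(t,gh). \tag{2}
$$
Indeed, the left side restores $a$ and adds $(1\oplus a)h\oplus(1\oplus a\oplus g)h=gh$ to $t$.

This identity splits a long trigger into two shorter ones. The variable $a$ may hold any value, so the function being modified is allowed to depend on it. Repeating the split expresses a flip on any trigger block with at least two points as a product of elementary toggles.

**Proposition 4.1 (Overrides in small steps).** *Any two functions in $\mathcal F_n$ with the same parity are joined by a sequence of elementary toggles.*

The proof is in Appendix A. The sequence may be long, and its intermediate functions may differ from both endpoints on many inputs. Neither fact matters for the hierarchy, which depends only on the cost of a single step.

### 4.2 Gaps in circuit size

**Theorem 4.1 (Constant-gap hierarchy).** *Let $\mathcal B$ be a complete basis. For every $n\ge1$ and every integer $0\le s<L_{\mathcal B}(n)$,*
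$$
\mathrm{SIZE}_{\mathcal B}(s)\subsetneq\mathrm{SIZE}_{\mathcal B}(s+\kappa).
$$
*Equivalently, every gap has length at most $\kappa-1$.*

*Proof.* Suppose that the two classes are equal, and call this class $\mathcal H$. By (1), it is closed under elementary toggles. It contains the zero function, so by Proposition 4.1 it contains every even function.

The class is also closed under $f\mapsto x_1f=0\oplus x_1f$, which costs at most $\kappa$. Apply this operation to the indicator of $\{0^n,1^n\}$, which is even. The result is the indicator of $\{1^n\}$, which is odd. By Proposition 4.1, $\mathcal H$ contains every odd function as well. Hence $\mathcal H=\mathcal F_n$, contradicting $s<L_{\mathcal B}(n)$. ∎

For the standard bases, the theorem gives the following bounds. The last two rows use $a\oplus b=(a\vee b)\wedge\neg(a\wedge b)$.

| Basis | Extra gates that suffice | Longest gap |
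|---|---|---|
| $\mathsf B_k$ with $k\ge3$ | 1 | none |
| $\mathsf B_2$ | 2 | at most 1 |
| AND and OR with free negations | 4 | at most 3 |
| AND, OR and NOT | 5 | at most 4 |

**Other circuit models.** The proof attaches gates only to the inputs and the output, and never inspects the rest of the circuit. It therefore also gives a two-gate hierarchy for nondeterministic, probabilistic and oracle circuits over $\mathsf B_2$.

### 4.3 From strictness to concentration

By Proposition 4.1, a quantity that is unchanged by every elementary toggle depends only on parity. The next theorem is a stable version of this statement. Throughout, $K=10^8$, a constant that we have not optimized.

**Theorem 4.2 (Expansion of elementary toggles).** *For every $n\ge3$ and every $\Psi:\mathcal F_n\to\mathbb R$,*
$$
\bigl\|\Psi-\mathbb E[\Psi\mid\operatorname{par}]\bigr\|
\le K\sqrt n\,\max_{\gamma\ \mathrm{elementary}}\|\Psi\circ\gamma-\Psi\|.
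$$

*Proof sketch.* Normalize the maximum to one. Take the $n$ disjoint blocks of a list of length $n-1$, apply a random affine change of coordinates, and flip $f$ on each block independently with probability $1/2$. An isolation argument shows that this changes the sign of each Fourier character of $\mathcal F_n$ with constant probability, apart from the two characters determined by parity. It therefore suffices to show that every such override moves $\Psi$ by $O(\sqrt n)$ in norm.

For the change of coordinates, this follows from Kassabov's theorem. For the list, we use the fact that squared displacements are subadditive over commuting toggles. One layer of commuting toggles compresses the list by a factor of $100$, using its first variables as workspace. Recursion then gives the bound. The full proof is in Appendices B.1–B.3.

Applying the inequality to the indicator of a size class bounds the number of new functions.

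**Corollary 4.1 (Growth of size classes).** *If $n\ge3$ and $|\mathrm{SIZE}_{\mathcal B}(s)|\le|\mathcal F_n|/4$, then*
$$
|\mathrm{SIZE}_{\mathcal B}(s+\kappa)|\ge\Bigl(1+\frac1{4K^2n}\Bigr)|\mathrm{SIZE}_{\mathcal B}(s)|.
$$

Applying it to truncations of $C_{\mathcal B}$ gives concentration. Both deductions appear in Appendix B.4.

**Theorem 4.3 (Concentration of circuit size).** *Let $\mathcal B$ be complete and $n\ge3$. For $b\in\{0,1\}$, let $M_b$ be the least median of $C_{\mathcal B}$ on the functions of parity $b$. If $f$ is uniform among these functions, then for every integer $j\ge0$,*
$$
\Pr\bigl[\,|C_{\mathcal B}(f)-M_b|>3jK\kappa\sqrt n\,\bigr]\le2^{-j}.
$$
*Moreover, $|M_0-M_1|\le C_{\mathcal B}(x_0\oplus x_1\cdots x_n)\le\kappa n$.*

Over $\mathsf B_2$, Theorem 4.1 shows that $\Theta(2^n/n)$ different sizes occur. By Theorem 4.3, only $O(\sqrt n)$ of them account for $99\%$ of all functions.

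**Unbounded fan-in.** If the basis contains AND gates of every fan-in at unit cost, then $|M_0-M_1|\le\kappa+1$. The size then has variance $O(n)$ without conditioning on parity. This covers threshold circuits and unbounded-fan-in AND/OR/NOT circuits of unrestricted depth.

### 4.4 Optimality over general bases

The preceding bounds hold uniformly over all bases with a given $\kappa$. In that generality they cannot be improved, even for $\kappa=2$.

**Theorem 4.4 (Extremal bases).** *For all sufficiently large $n$, there are finite bases $\mathcal B_1,\mathcal B_2$, each consisting of $\mathsf B_2$ and some $n$-input gates with integer costs, such that:*

1. *The set $\{n+1\}$ is a gap for $\mathcal B_1$.*
2. *If $f$ is uniform among the functions of parity $b$, the distribution of $C_{\mathcal B_2}(f)$ is within $o(1)$ in total variation of that of*
$$
n+\lfloor X/10\rfloor+b\lfloor n/10\rfloor,\qquad X\sim\operatorname{Bin}(n,1/2).
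$$

Thus a gap of length one, fluctuations of order $\sqrt n$, and a difference of order $n$ between the medians all occur.

*Proof sketch.* The costs force an optimal circuit for a typical function to contain exactly one large gate. A few binary gates around it can only permute the inputs and flip the output in a way that involves few variables. With one binary gate, this modification is affine. Omitting one affine equivalence class from the basis therefore creates a gap.

With $k\le n/4$ binary gates, the modification preserves parity and all but $2k$ of the coordinate influences. We obtain the second basis by letting the cost of a gate depend on its parity and on how many of its influences exceed $1/2$. The full proof is in Appendix C.

## 5 Conclusion and future work

The gaps in the circuit size hierarchy have constant length over every complete basis, and they vanish over the full bases of fan-in at least three. The reason is that a block override can be carried out in steps of constant cost. The same steps confine the size of most functions to $O(\sqrt n)$ values.

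We have not decided whether $\mathsf B_2$ itself skips an isolated size, or whether its fluctuations are $o(\sqrt n)$ or depend on parity. By Theorem 4.4, any improvement must use a property of $\mathsf B_2$ that fails when further gates are added. The gaps in formula size and monotone circuit size also remain open. In a formula, an input toggle is paid for at every occurrence of the variable, and in a monotone circuit it is unavailable.

## References

1. N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* 38, 1985.
2. A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and Transformers under minimal overparametrization. arXiv:2605.22964, 2026.
3. A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 1995.
4. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
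5. M. Burger. Kazhdan constants for $\mathrm{SL}(3,\mathbb Z)$. *J. Reine Angew. Math.* 413, 1991.
6. C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan. Incompressibility and spectral gaps of random circuits. arXiv:2406.07478, 2024.
7. D. Coppersmith and E. Grossman. Generators for certain alternating groups with applications to cryptography. *SIAM J. Appl. Math.* 29, 1975.
8. P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8, 1969.
9. A. Golovnev, R. Ilango, R. Impagliazzo, V. Kabanets, A. Kolokolova and A. Tal. $\mathrm{AC}^0[p]$ lower bounds against MCSP via the coin problem. *ICALP*, 2019.
10. M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 1983.
11. M. Kassabov. Kazhdan constants for $\mathrm{SL}_n(\mathbb Z)$. *Internat. J. Algebra Comput.* 15, 2005.
12. T. Khattar and C. Gidney. Rise of conditionally clean ancillae for efficient quantum circuit constructions. arXiv:2407.17966, 2024.
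13. O. B. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofiz.* 1, 1958.
14. W. F. McColl. Complexity hierarchies for Boolean functions. *Acta Informatica* 11, 1978.
15. J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.
16. J. Nie, W. Zi and X. Sun. Quantum circuit for multi-qubit Toffoli gate with optimal resource. arXiv:2402.05053, 2024.
17. M. S. Paterson and I. Wegener. Nearly optimal hierarchies for network and formula size. *Acta Informatica* 23, 1986.
18. C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Tech. J.* 28, 1949.
19. T. Toffoli. Reversible computing. *ICALP*, 1980.
20. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
21. I. Wegener. *The Complexity of Boolean Functions.* Wiley–Teubner, 1987.

## Appendix A. Toggle constructions

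Toggles with the same target satisfy $\tau(t,g)\tau(t,h)=\tau(t,g\oplus h)$. We also use the following decomposition. If the variables of a list $g$ are split into a prefix $u$ and a suffix $v$, then
$$
g=g_0(u)\oplus z(u)h(v),\qquad z(u)=\mathbf 1[u=0]. \tag{3}
$$
Here $g_0$ has the labels of the prefix and default label $0$, and $h$ has the remaining labels. All three of $g_0,z,h$ are lists. For a new variable $a$, the function $(1\oplus a)h$ is also a list, with first variable $a$ and first label $0$.

**Lemma A.1 (Factoring a list toggle).** *For every integer $j\ge0$, an admissible list toggle of length $m\le2^j+1$ is a product of at most $4\cdot5^j$ elementary toggles.*

*Proof.* We use induction on $j$. If $m\le2$, the list is a sum of at most four monomials of degree at most two. This includes the case $j=0$.

Now let $m\ge3$, and let $a$ be spare for $\tau(t,g)$. Apply (3) with a prefix of length $\lceil m/2\rceil$. By (2),
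$$
\tau(t,g)=\tau(t,g_0)\Bigl(\tau(a,z)\,\tau\bigl(t,(1\oplus a)h\bigr)\Bigr)^2 .
$$
Each of the five factors is a list toggle of length at most $\lfloor m/2\rfloor+1\le2^{j-1}+1$. Any variable of $v$ is spare for $\tau(t,g_0)$ and $\tau(a,z)$, and any variable of $u$ is spare for $\tau(t,(1\oplus a)h)$. The induction hypothesis applies to all five factors. ∎

**Proof of Proposition 4.1.** Consider an edge of the cube in direction $i$. It is a trigger block that fixes every variable except $x_i$.

If all the fixed values are zero, its indicator $g$ is a list of length $n-1$, and $x_i$ is spare for $\tau(x_0,g)$. By Lemma A.1, this toggle is a product of elementary toggles. Conjugating by the appropriate negations $\tau(x_j,1)$ gives the same conclusion for every edge.

Flipping a function on each edge of a path changes its values exactly at the two endpoints. Two functions of equal parity differ on an even number of points. Pair these points and join each pair by a path. ∎

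## Appendix B. Expansion and concentration proofs

Fix $n\ge3$ and $\Psi:\mathcal F_n\to\mathbb R$. For a permutation $\gamma$ of $\mathcal F_n$, define
$$
\Delta(\gamma)=\|\Psi\circ\gamma-\Psi\|,\qquad
\delta=\max_{\gamma\ \mathrm{elementary}}\Delta(\gamma).
$$
Permutations preserve the norm, so $\Delta(\gamma\gamma')\le\Delta(\gamma)+\Delta(\gamma')$ and $\Delta(\gamma^{-1})=\Delta(\gamma)$.

### B.1 Commuting toggles and affine maps

The first lemma is a form of Enflo's inequality [8].

**Lemma B.1 (Commuting involutions).** *If $\gamma_1,\dots,\gamma_k$ are commuting involutions of $\mathcal F_n$, then*
$$
\Delta(\gamma_1\cdots\gamma_k)^2\le\sum_{i=1}^k\Delta(\gamma_i)^2 .
$$

*Proof.* The operators $\Phi\mapsto\Phi\circ\gamma_i$ are commuting self-adjoint involutions. Decompose $\Psi=\sum_\varepsilon\Psi_\varepsilon$ into their orthogonal joint eigenspaces, indexed by $\varepsilon\in\{\pm1\}^k$. Then
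$$
\Delta(\gamma_i)^2=4\sum_{\varepsilon:\,\varepsilon_i=-1}\|\Psi_\varepsilon\|^2,\qquad
\Delta(\gamma_1\cdots\gamma_k)^2=4\sum_{\varepsilon:\,\varepsilon_1\cdots\varepsilon_k=-1}\|\Psi_\varepsilon\|^2 .
$$
A negative product has at least one negative factor, which proves the inequality. ∎

**Theorem B.1 (Kassabov [11, Theorem A]).** *Let $n\ge3$, and let $\rho$ be a unitary representation of $\mathrm{SL}_n(\mathbb Z)$ with no nonzero invariant vector. For every vector $v$, there is an elementary matrix $e=I\pm E_{ij}$, with $i\ne j$, such that*
$$
\|v\|\le(42\sqrt n+860)\,\|\rho(e)v-v\|.
$$

For an invertible affine map $A$ of $\mathbb F_2^n$, let $\gamma_A(x_0,x)=(x_0,Ax)$. On functions, it acts by $f\mapsto f\circ A^{-1}$.

**Lemma B.2 (Affine changes of coordinates).** *For every invertible affine map $A$, we have $\Delta(\gamma_A)\le K_1\sqrt n\,\delta$, where $K_1=1805$.*

*Proof.* Reduction modulo two gives a unitary representation $\rho(M)\Phi=\Phi\circ\gamma_M^{-1}$ of $\mathrm{SL}_n(\mathbb Z)$ on the complex functions on $\mathcal F_n$. The matrix $I\pm E_{ij}$ acts as the elementary toggle $\tau(x_i,x_j)$.

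Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ is invariant and $\Psi_1$ is orthogonal to all invariant vectors. Theorem B.1, applied to that orthogonal complement, gives $\|\Psi_1\|\le(42\sqrt n+860)\delta$.

Every invertible matrix $M$ over $\mathbb F_2$ is a product of elementary matrices, so it fixes $\Psi_0$. Hence $\Delta(\gamma_M)\le2\|\Psi_1\|$. A translation is a product of at most $n$ commuting elementary toggles, so its displacement is at most $\sqrt n\,\delta$ by Lemma B.1. Adding the two bounds gives $(85\sqrt n+1720)\delta\le K_1\sqrt n\,\delta$. ∎

### B.2 Displacement of a list toggle

**Lemma B.3 (Square-root bound for lists).** *Every admissible list toggle $\gamma$ of length $m\ge1$ satisfies $\Delta(\gamma)\le K_2\sqrt m\,\delta$, where $K_2=4\cdot5^{10}$.*

*Proof.* For $m\le600$, Lemma A.1 gives the stronger bound
$$
\Delta(\gamma)\le K_2\delta. \tag{4}
$$
Let $m>600$, and assume the lemma for shorter lists. Write $\gamma=\tau(t,g)$, with list variables $y_1,\dots,y_m$ and a spare variable $a$.

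**Step 1: split the list.** Set $k=\lceil m/400\rceil$. Then
$$
2k+1\le m/200+3\le m/100 .
$$
Apply (3) with the prefix $u=(y_1,\dots,y_{2k})$. Since $k\le m-2k\le400k$, the suffix $v$ can be cut into $k$ consecutive nonempty segments, each of length at most $400$.

**Step 2: summarize each segment by two bits.** For $1\le i\le k$ and $\sigma\in\{0,1\}$, let $e_{2i-1+\sigma}(v)$ be $1$ exactly when segment $i$ contains a one and its first one has label $\sigma$ in $g$. Each $e_j$ is a list on a single segment. Write $e=(e_1,\dots,e_{2k})$.

Let $G$ be the list of length $2k$ with labels $0,1,0,1,\dots,0,1$ and the same default label as $g$. If $v\ne0$, the first one of $e(v)$ comes from the first nonzero segment, and its label in $G$ is the label of the first one of $v$. If $v=0$, then $e(v)=0$. In both cases,
$$
G(e(v))=h(v).
$$

**Step 3: use the prefix as workspace.** Define
$$
R=\prod_{j=1}^{2k}\tau(y_j,e_j),\qquad
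P=\tau(a,z(u)),\qquad
Q=\tau\bigl(t,(1\oplus a)G(u)\bigr).
$$
The factors of $R$ commute, because they read only $v$ and change only $u$. Thus $R$ is the involution $u\mapsto u\oplus e(v)$, and
$$
RQR=\tau\bigl(t,(1\oplus a)\,G(u\oplus e(v))\bigr).
$$
By (2), $(PRQR)^2$ adds $z(u)\,G(u\oplus e(v))$ to $t$. This expression vanishes unless $u=0$, so it equals $z(u)h(v)$. Therefore
$$
\gamma=\tau(t,g_0)\,(PRQR)^2. \tag{5}
$$

**Step 4: bound the nine factors.** The toggles $\tau(t,g_0)$, $P$ and $Q$ are list toggles of length at most $m/100$, and any variable of $v$ is spare for them. By induction, each has displacement at most $K_2\sqrt m\,\delta/10$.

Each factor of $R$ has length at most $400$ and spare variable $a$. By (4) and Lemma B.1,
$$
\Delta(R)\le K_2\sqrt{2k}\,\delta\le K_2\sqrt m\,\delta/10 .
$$
Summing over the nine factors in (5) gives $\Delta(\gamma)\le\frac9{10}K_2\sqrt m\,\delta$. ∎

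### B.3 Random overrides

**Lemma B.4 (Odd intersections).** *Let $A$ be a uniform invertible affine map of $\mathbb F_2^n$. Independently, let $g$ be the list on $x_1,\dots,x_{n-1}$ with independent uniform labels. For every $S\subseteq\{0,1\}^n$ other than the empty set and the whole cube,*
$$
\Pr\Bigl[\sum_{x\in S}g(Ax)\text{ is odd}\Bigr]\ge\frac3{32}.
$$

*Proof.* For $1\le j\le n-1$, let $V_j=\{x:x_1=\dots=x_j=0\}$. This set is a union of blocks of the list. If $|AS\cap V_j|$ is odd, then some block meets $AS$ in an odd number of points, and its random label makes the parity of the sum uniform. It therefore suffices to find $j$ such that $|AS\cap V_j|$ is odd with probability at least $3/16$.

Every $V_j$ has even size, so we may complement $S$ and assume $|S|\le2^{n-1}$. The map $A$ sends any two distinct points to a uniform pair of distinct points.

*Case 1: $|S|\le2^{n-2}$.* Choose $j$ with $\mu=|S|2^{-j}\in(1/4,1/2]$. Then $1\le j\le n-1$. The variable $Y=|AS\cap V_j|$ satisfies $\mathbb EY=\mu$ and $\mathbb E[Y(Y-1)]\le\mu^2$. Since $\mathbf 1[Y=1]\ge Y-Y(Y-1)$,
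$$
\Pr[Y=1]\ge\mu-\mu^2\ge3/16 .
$$

*Case 2: $|S|>2^{n-2}$.* Take $j=n-1$, and let $\alpha=|S|2^{-n}\in(1/4,1/2]$. The set $A^{-1}V_{n-1}$ is a uniform pair of distinct points. It contains exactly one point of $S$ with probability at least $2\alpha(1-\alpha)\ge3/8$. ∎

**Proof of Theorem 4.2.** The characters
$$
\chi_S(f)=(-1)^{\sum_{x\in S}f(x)},\qquad S\subseteq\{0,1\}^n,
$$
form an orthonormal basis of the real functions on $\mathcal F_n$. Write $\Psi=\sum_S\widehat\Psi(S)\chi_S$. The terms for the empty set and the whole cube sum to $\mathbb E[\Psi\mid\operatorname{par}]$.

For $q\in\mathcal F_n$, we have $\chi_S(f\oplus q)=\chi_S(f)\chi_S(q)$. Hence
$$
\Delta\bigl(\tau(x_0,q)\bigr)^2=4\sum_{S:\,\chi_S(q)=-1}\widehat\Psi(S)^2 .
$$
Take $q=g\circ A$ as in Lemma B.4 and average. This gives
$$
\mathbb E_{g,A}\,\Delta\bigl(\tau(x_0,g\circ A)\bigr)^2
\ge\frac38\,\bigl\|\Psi-\mathbb E[\Psi\mid\operatorname{par}]\bigr\|^2 .
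$$
On the other hand, $\tau(x_0,g\circ A)=\gamma_A^{-1}\,\tau(x_0,g)\,\gamma_A$, and $x_n$ is spare for the middle factor. By Lemmas B.2 and B.3, every choice of $g$ and $A$ satisfies
$$
\Delta\bigl(\tau(x_0,g\circ A)\bigr)\le(2K_1+K_2)\sqrt n\,\delta .
$$
The theorem follows because $\sqrt{8/3}\,(2K_1+K_2)<K$. ∎

### B.4 Growth and tail bounds

**Proof of Corollary 4.1.** Let $\Psi$ be the indicator of $\mathcal H=\mathrm{SIZE}_{\mathcal B}(s)$, and let $\alpha\le1/4$ be its density. Its densities $\alpha_0,\alpha_1$ in the two parity classes are at most $1/2$, so
$$
\bigl\|\Psi-\mathbb E[\Psi\mid\operatorname{par}]\bigr\|^2
=\tfrac12\sum_{b\in\{0,1\}}\alpha_b(1-\alpha_b)\ge\alpha/2 .
$$
By Theorem 4.2, some elementary toggle $\gamma$ satisfies
$$
\frac{2\,|\gamma\mathcal H\setminus\mathcal H|}{|\mathcal F_n|}=\Delta(\gamma)^2\ge\frac{\alpha}{2K^2n}.
$$
By (1), $\gamma\mathcal H\subseteq\mathrm{SIZE}_{\mathcal B}(s+\kappa)$, which proves the claim. ∎

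**Proof of Theorem 4.3.** Write $C=C_{\mathcal B}$, and take probabilities within the parity class $b$. Elementary toggles preserve this class. An input toggle permutes the domain, and an output toggle adds a monomial of degree less than $n$, which is even. Extending a function $\Psi$ on this class by zero and applying Theorem 4.2 gives
$$
\operatorname{Var}(\Psi)\le K^2n\max_{\gamma\ \mathrm{elementary}}\mathbb E\bigl[(\Psi\circ\gamma-\Psi)^2\bigr]. \tag{6}
$$

Let $p(u)=\Pr[C(f)>u]$ and $r=2K\kappa\sqrt n$. For $u\ge M_b$, define
$$
\Psi(f)=\min\Bigl\{1,\max\Bigl\{0,\frac{C(f)-u-\kappa}{r}\Bigr\}\Bigr\}.
$$
This function is zero with probability at least $1/2$, and is one with probability at least $p(u+\kappa+r)$. For independent $f,f'$,
$$
\operatorname{Var}(\Psi)=\tfrac12\,\mathbb E\bigl[(\Psi(f)-\Psi(f'))^2\bigr]\ge\tfrac12\,p(u+\kappa+r).
$$
By (1), the difference $|\Psi(\gamma f)-\Psi(f)|$ is at most $\kappa/r$, and it vanishes when $C(f)\le u$. The right side of (6) is therefore at most
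$$
K^2n\,(\kappa/r)^2\,p(u)=p(u)/4 .
$$
It follows that $p(u+\kappa+r)\le p(u)/2$.

Since $p(M_b)\le1/2$ and $\kappa+r\le3K\kappa\sqrt n$, iteration bounds the upper tail in the theorem by $2^{-j-1}$. The same argument for $-C$, with median $-M_b$, bounds the lower tail by $2^{-j-1}$.

Finally, $f\mapsto f\oplus x_1\cdots x_n$ is an involution that exchanges the parity classes. It changes the size by at most $C_{\mathcal B}(x_0\oplus x_1\cdots x_n)$, so the least medians differ by at most this amount. The $n-1$ products and the one sum in this expression each cost at most $\kappa$. ∎

## Appendix C. Extremal bases

Call $f\in\mathcal F_n$ *rigid* if $C_{\mathsf B_2}(f)>2n$ and the following holds for every set $I$ of at most $n/2$ coordinates. Each restriction $f_\alpha$, obtained by fixing $x_I=\alpha$, depends on all remaining variables, and no two of these restrictions are equal or complementary.

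Only $2^{O(n\log n)}$ functions have binary circuits of size at most $2n$. The other requirements exclude $2^{O(n)}$ events, each of probability $2^{-\Omega(2^{n/2})}$. Hence a uniform function fails to be rigid with probability $2^{-\Omega(2^{n/2})}$.

**Lemma C.1 (Circuits with one large gate).** *Suppose that a rigid function $f$ is computed by one $n$-input gate $g$ and $k\le n/4$ binary gates. Let $I$ be the set of coordinates read directly by the binary gates, so that $|I|\le2k$. Then*
$$
f(x)=g(\pi(x))\oplus q(x_I),
$$
*where $\pi(x)$ is the vector fed to $g$ and $q$ is a Boolean function. The map $\pi$ is a bijection of the cube. Each variable outside $I$ appears as exactly one coordinate of $\pi$, and the other coordinates depend only on $x_I$.*

*Proof.* Each coordinate of $\pi$ is either a variable outside $I$ or a function of $x_I$. The output is a gate, so it is a function of $x_I$ and $g(\pi(x))$. No restriction $f_\alpha$ is constant. For each $\alpha$, the output is therefore either $g(\pi(x))$ or its complement, which gives the displayed formula.

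Every variable outside $I$ appears in $\pi$, because $f$ depends on it. If the remaining coordinates of $\pi$ agreed for two assignments $\alpha\ne\alpha'$, then $f_\alpha$ and $f_{\alpha'}$ would be equal or complementary. Thus $\pi$ is injective, hence bijective, and in particular it has no repeated coordinate. ∎

**Proof of Theorem 4.4, part 1.** For $h\in\mathcal F_n$, let
$$
\mathcal O=\{(h\circ A)\oplus\ell:\ A\text{ an invertible affine map},\ \ell\text{ an affine function}\}.
$$
There are $2^{O(n^2)}$ pairs $(A,\ell)$, and each preserves the uniform distribution on $\mathcal F_n$. By a union bound, we can choose $h$ so that every member of $\mathcal O$ is rigid.

Form $\mathcal B_1$ by adding every $g\in\mathcal F_n\setminus\mathcal O$ to $\mathsf B_2$ at cost $n$. All functions outside $\mathcal O$ then have size at most $n$.

Suppose that some $f\in\mathcal O$ has size at most $n+1$. Its circuit contains exactly one added gate $g$ and at most one binary gate. Apply Lemma C.1. The coordinates of the bijection $\pi$ are balanced functions of at most two variables, so they are affine. If the output gate is $g$, then $q=0$. Otherwise the binary gate reads $g$, so $|I|\le1$ and $q$ is affine. In both cases $g\in\mathcal O$, a contradiction.

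Thus every member of $\mathcal O$ has size at least $n+2$, and $\{n+1\}$ is a gap. ∎

**Proof of Theorem 4.4, part 2.** Let $\operatorname{Inf}_i(g)$ be the fraction of edges in direction $i$ on which $g$ is nonconstant, and let
$$
J(g)=|\{i:\operatorname{Inf}_i(g)>1/2\}|.
$$
Form $\mathcal B_2$ by adding every $g\in\mathcal F_n$ to $\mathsf B_2$ at cost
$$
w(g)=n+\lfloor J(g)/10\rfloor+\operatorname{par}(g)\lfloor n/10\rfloor\in[n,\,6n/5].
$$

We first show that $C_{\mathcal B_2}(f)=w(f)$ for rigid $f$. An optimal circuit costs at most $w(f)\le6n/5$. It therefore contains exactly one added gate $g$ and $k\le n/5$ binary gates.

Apply Lemma C.1. Since $\pi$ is a bijection and $q(x_I)$ is an even function, $f$ and $g$ have the same parity. For $i\notin I$, the influence of $x_i$ on $f$ equals the influence of the corresponding coordinate on $g$. Hence $|J(f)-J(g)|\le|I|\le2k$, and
$$
w(f)-w(g)\le\lceil k/5\rceil\le k .
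$$
The circuit costs $w(g)+k\ge w(f)$, as required.

It remains to find the distribution of $J(f)$ in a parity class. For uniform $f$, the number of nonconstant edges in one direction is $\operatorname{Bin}(2^{n-1},1/2)$. The probability that some influence equals $1/2$ is thus $O(n2^{-n/2})$, and conditioning on parity at most doubles it.

Add a uniform linear function $\bigoplus_i r_ix_i$ to $f$. This preserves the uniform distribution on the parity class. It replaces $\operatorname{Inf}_i(f)$ by $1-\operatorname{Inf}_i(f)$ when $r_i=1$, and leaves it unchanged otherwise. Conditioned on no influence being $1/2$, the variable $J(f)$ is therefore exactly $\operatorname{Bin}(n,1/2)$. Since $f$ is rigid with probability $1-o(1)$ in either parity class, the claim follows. ∎
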